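# Adaptive Zero Reaction Motion Control for Free-Floating Space Manipulators With Confined Joints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xu, Wang, Zhang and Yang obtained asymptotic attitude regulation and end-effector tracking for an uncertain free-floating space manipulator. They assumed an ideal velocity servo and a closed-loop motion that meets no true or estimated singularity. The latter assumption is hard to guarantee because the joints drift. We cancel this drift by cycles inside the reaction null-space. The arm is revolute, measurements are exact, the reference is known in advance, and no actuator limit is imposed. Suppose that, with the attitude held fixed, the reference is produced by a joint path of bounded velocity and acceleration, lying in a compact set of permitted postures where a Lie bracket rank condition holds. Then, for every angular momentum, a torque-level adaptive controller makes both errors exactly zero from any prescribed time on and respects the joint limits at all times. For position ($m=3$) and pose ($m=6$) tasks, the rank condition holds at almost every posture of almost every arm with $n\ge m+5$ joints. This number is sharp for tight confinement. For a generic arm, posture and momentum, the joint speed needed to hold a set point with the joints in a small ball of radius $\varepsilon$ is infinite for $n\le m+4$, of order $\varepsilon^{-2}$ for $n=m+5$, and of order $\varepsilon^{-1}$ for $n\ge m+6$.

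**Index Terms**—Reaction null-space, adaptive control, joint limits, nonholonomic systems, free-floating space manipulator.

## I. INTRODUCTION

A servicing spacecraft must often move its arm while its antenna keeps pointing in one direction. A free-floating space manipulator (FFSM) has no attitude actuator in operation, so both tasks fall to the arm. After a capture, the inertia, the geometry and the momentum of the system are also unknown.

The standard tool for coordinating the two tasks is the reaction null-space (RNS) of Nenchev, Umetani and Yoshida [2], which was tested in flight on ETS-VII [3]. Nenchev and Yoshida used it to transfer angular momentum from the base to the arm [4]. Other authors exploited the nonintegrability of the momentum equation, through cyclic joint motions [5], bidirectional planning [6] and approximate spiral motions [7]. Nanos and Papadopoulos studied how to hold the end-effector under nonzero momentum while the base rotates [8]. More recently, motions that do not disturb the base were planned by nonholonomic sampling [9], the zero reaction constraint was relaxed to selected axes to ease workspace and singularity problems [10], and finite-horizon attitude maneuvers under joint limits were computed numerically [11].

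For unknown parameters, Nguyen-Huynh and Sharf gave an adaptive RNS algorithm [12]. Xu, Wang, Zhang and Yang [1, Theorem 2] proved asymptotic attitude regulation together with tracking of an $m$-dimensional task by $n\ge m+3$ joints. They require an ideal joint velocity servo and a measured end-effector velocity. They also require that the motion avoid dynamic singularities and that three estimated matrices retain full rank. Later designs, such as that of Gong, Jia and Jia [13], work at the torque level with prescribed performance and input disturbances.

To our knowledge, no earlier result gives a condition on the arm and the reference under which exact zero reaction tracking can continue forever, for arbitrary angular momentum, within a given joint range. The obstacle is physical. If the momentum is nonzero and the base is at rest, the arm can never stop, and it may drift to a joint limit or a singularity.

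For revolute arms, exact measurements, a reference known in advance and no actuator limit, we prove the following.

1. Under a controllability condition, unknown parameters do not restrict what can be achieved. Whenever exact zero reaction tracking is feasible, a torque controller attains it from a prescribed time on. It needs no end-effector velocity, parameter bound, excitation hypothesis or rank hypothesis on the estimates (Theorem 1).
2. Both feasibility and controllability follow from a rank condition on a compact set containing an ordinary inverse kinematics solution with bounded velocity and acceleration. The joints can then stay arbitrarily close to that solution, for any angular momentum (Theorem 2). This is our main result.
3. For position and pose tasks, the rank condition is generic when $n\ge m+5$. With fewer joints and nonzero momentum, no bounded joint velocity holds a set point near a generic posture, even asymptotically. We also find the exact order of the required joint speed in the generic case (Theorems 3 and 4).

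Two of our tools are borrowed. The approximation of arbitrary paths by fast admissible motions is classical [14], [15], and Lemma 1 adapts the commutator proof of Chow's theorem [16]. Our estimator follows the triggered least-squares identifier of Karafyllis and Krstic [17], with experiments chosen to increase the rank, as van Waarde does for linear systems [18].

Section II sets up the model. Section III contains the controller and the lower bounds. Section IV verifies the rank conditions for spatial arms, and Section V concludes.

## II. PRELIMINARIES

### A. Dynamics of FFSMs

Let $R\in SO(3)$ be the spacecraft attitude and $\omega$ its body angular velocity, so that $\dot R=R[\omega]_\times$. Let $\phi\in\mathbb R^n$ be the angles of the revolute joints, and put $q=(R,\phi)$ and $\nu=\operatorname{col}(\omega,\dot\phi)$. The identity matrix is $E$. Distance on $SO(3)$ is the rotation angle, and $SO(3)\times\mathbb R^n$ carries the product metric.

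The inertia matrix
$$M(\phi)=\begin{bmatrix}H_b&H_{bm}\\H_{bm}^T&H_m\end{bmatrix}$$
is positive definite. With angular momentum $p_0$ and joint torque $\tau$, the dynamics used in [1] can be written as
$$R(H_b\omega+H_{bm}\dot\phi)=p_0,\tag{1}$$
$$\frac{d}{dt}\big(H_{bm}^T\omega+H_m\dot\phi\big)-\tfrac12\nabla_\phi(\nu^TM\nu)=\tau.\tag{2}$$
A *motion* is a curve $q(t)$ satisfying (1), with $\phi$ of class $C^1$ and piecewise $C^2$. Its torque is given by (2). Conversely, since $M>0$, the initial state and the torque determine the motion.

Solving (1) for $\omega$ gives
$$\dot q=G_0(q)+\sum_{i=1}^n\dot\phi_i\,G_i(q),\tag{3}$$
where $G_0=(R[H_b^{-1}R^Tp_0]_\times,\,0)$, $G_i=(-R[H_b^{-1}H_{bm}e_i]_\times,\,e_i)$, and $e_i$ is the $i$th unit vector.

*Assumption 1.* At some $q$, the fields $G_1,\dots,G_n$ and their iterated Lie brackets span the tangent space.

For analytic fields, the dimension of this span is constant along their integral curves [19]. Here it is also independent of $R$, and the flows of the $G_i$ connect all values of $\phi$. Thus Assumption 1 implies the same property at every $q$.

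### B. Kinematics of FFSMs

The center of mass moves uniformly, so the task variable $x\in\mathbb R^m$ has the form
$$x=c_0+v_0t+F(R,\phi).\tag{4}$$
As in [1], $M$ and $F$ are linear in unknown constant vectors $a_M$ and $a_F$. Their coefficient functions are known, real-analytic and $2\pi$-periodic in each joint angle, and those of $M$ are symmetric. With $a=\operatorname{col}(a_M,p_0,a_F,c_0,v_0)\in\mathbb R^N$, equations (1), (2) and (4) become
$$Y(t,q,\nu,\dot\nu)\,a=\operatorname{col}(0,\tau,x),\tag{5}$$
where $Y$ is known and analytic.

### C. Reaction Null-Space

Let $R_d$ be the constant desired attitude and $x_d(t)$ the reference. Let $Q\subset\mathbb R^n$ be an open connected set of permitted postures. Define
$$f(\phi)=F(R_d,\phi),\qquad J=\partial f/\partial\phi,\qquad y_d=x_d-c_0-v_0t.$$
A *zero reaction trajectory* is a curve $\phi^*(t)$ in $Q$, with bounded velocity and acceleration, such that $(R_d,\phi^*)$ is a motion with output $x_d$. The last requirement means that $f(\phi^*)=y_d$ initially and
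$$A(\phi^*)\dot\phi^*=b(t),\qquad A=\begin{bmatrix}H_{bm}\\J\end{bmatrix},\quad b=\begin{bmatrix}R_d^Tp_0\\\dot y_d\end{bmatrix}.\tag{6}$$

A posture is *nonsingular* if $\operatorname{rank}A=m+3$. At such postures the solutions of (6) are
$$\dot\phi=A^+b+\Pi u,\qquad \Pi=E-A^+A,\tag{7}$$
where $A^+$ is the Moore–Penrose inverse and $u$ is free. With exact parameters and zero errors, the tracking law of [1] is (7) with $u=0$.

A nonsingular posture is called *$s$-regular* if the columns of $\Pi$, together with their Lie brackets of length at most $s$, span $\ker J$ there. This is an open condition, and it does not involve $p_0$.

*REMARK 1.* Since $F$ is bounded, tracking requires $y_d$ to be bounded. A bounded $x_d$, as assumed in [1], can therefore be tracked forever only if $v_0=0$. For this reason our hypotheses concern $y_d$.

## III. ADAPTIVE ZERO REACTION CONTROL

### A. Problem Formulation

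The controller knows $Q$, $R_d$ and the function $x_d$. It measures $R,\omega,\phi,\dot\phi$ and $x$ exactly, and it does not know $a$. We assume $\phi(0)\in Q$. With $\Delta x=x-x_d$, the objective of [1] is
$$\omega\to0,\quad R\to R_d,\quad\Delta x\to0,\quad\Delta\dot x\to0.\tag{8}$$
For a prescribed $T>0$, we seek the stronger property
$$R(t)=R_d\ \text{ and }\ \Delta x(t)=0\quad(t\ge T),\qquad\phi(t)\in Q\quad(t\ge0),\tag{9}$$
with $\nu$ and $\tau$ bounded.

### B. Cyclic Correction Along a Given Path

One construction will serve both (3) and (7). On a Riemannian manifold, consider
$$\dot q=\sum_jw_j(t)Z_j(q)+\sum_iu_iX_i(q),\tag{10}$$
with finitely many smooth fields and bounded continuous $w_j$. Let $q_p$ be a Lipschitz path in a compact set $K$, defined on $[t_0,t_1]$ or $[t_0,\infty)$. Let $h$ be a submersion into $\mathbb R^l$, where $l=0$ is allowed. Suppose that

- (H1) $dh\,X_i=0$ everywhere, and on $K$ the $X_i$ and their brackets of length at most $s$ span $\ker dh$;
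- (H2) $dh(q)\sum_jw_j(t)Z_j(q)=\frac d{dt}h(q_p(t))$ for all $t$ and $q$.

A solution starting on the path then satisfies $h(q)=h(q_p)$ for every input. We look for an input that takes $\bar q=q_p(\bar t)$ exactly to $q_p(\bar t+\delta)$ in a short time $\delta$.

Near each point of $K$, choose coordinates $(h,\psi)$ and brackets $X_{I_j}$, of lengths $|I_j|\le s$, that form a basis of $\ker dh$. By compactness, finitely many relatively compact charts suffice for each $\bar q\in K$ to have a ball of fixed radius inside one of them. All constants below are therefore independent of $\bar t$. The $\psi$-components of the vectors $X_{I_j}(\bar q)$ form a matrix $B$ with uniformly bounded inverse.

Let $\Psi_i^\sigma$ be the flow of $X_i$. For $I=(i,I')$, put $X_I=[X_i,X_{I'}]$ and
$$\Psi_I^\sigma=(\Psi_{I'}^\sigma)^{-1}\circ(\Psi_i^\sigma)^{-1}\circ\Psi_{I'}^\sigma\circ\Psi_i^\sigma.$$
The commutator formula [16] states that, in coordinates and uniformly on compact sets,
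$$(\Psi_I^\sigma)^{\pm1}(q)=q\pm\sigma^{|I|}X_I(q)+O(\sigma^{|I|+1}).\tag{11}$$
For a small vector $\xi$, set $\sigma_j^\pm=\max(\pm\xi_j,0)^{1/|I_j|}$. Let $\Phi_\xi$ be the composition, over all $j$, of the maps $\Psi_{I_j}^{\sigma_j^+}$ and $(\Psi_{I_j}^{\sigma_j^-})^{-1}$. By (11),
$$\psi(\Phi_\xi(\bar q))=\psi(\bar q)+B\xi+O(|\xi|^{1+1/s}).\tag{12}$$

The map $\Phi_\xi$ is a fixed finite sequence of flows of the $X_i$. Their signed durations are continuous in $\xi$ and at most $|\xi|^{1/s}$ in modulus. Assign to these flows successive disjoint closed subintervals of $(0,1)$. On each, use a smooth bump of unit integral multiplied by the duration. This gives an input $U_\xi$ on $[0,1]$ that realizes $\Phi_\xi$ when $w=0$. It is continuous in $\xi$, vanishes near both ends, and satisfies $|U_\xi|+|U_\xi'|=O(|\xi|^{1/s})$. Apply
$$u(t)=\delta^{-1}U_\xi\big((t-\bar t)/\delta\big).\tag{13}$$

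In the time variable $(t-\bar t)/\delta$, the first sum in (10) is $O(\delta)$. The solution thus stays within $O(\delta+|\xi|^{1/s})$ of $\bar q$, hence in the chart. By Gronwall's inequality, it ends within $O(\delta)$ of $\Phi_\xi(\bar q)$. Since $q_p$ is Lipschitz, (12) gives
$$B^{-1}\big[\psi(q(\bar t+\delta))-\psi(q_p(\bar t+\delta))\big]=\xi+e(\xi),\qquad|e(\xi)|\le C_1(\delta+|\xi|^{1+1/s}),\tag{14}$$
with $e$ continuous.

Put $\rho=2C_1\delta$, and take $\delta$ so small that $C_1\rho^{1/s}\le1/2$. Then $-e$ maps the ball $|\xi|\le\rho$ into itself. By Brouwer's theorem, $\xi+e(\xi)=0$ for some $\xi$ in this ball. The $h$-components agree automatically, so $q(\bar t+\delta)=q_p(\bar t+\delta)$. Repeating the cycle proves the following lemma.

**Lemma 1.** *Under (H1) and (H2) there is a constant $C$ with the following property. Let $\delta>0$ be small enough and, if the interval is finite, let it divide $t_1-t_0$. Then some smooth input with $|u|\le C\delta^{1/s-1}$ and $|\dot u|\le C\delta^{1/s-2}$ gives a solution of (10) with*
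$$h(q)=h(q_p),\qquad\operatorname{dist}(q,q_p)\le C\delta^{1/s}.$$
*Moreover, $q=q_p$ at each instant $t_0+j\delta$, and $u$ vanishes near these instants.*

Now let Assumption 1 hold, and let $\mathcal O\subset SO(3)\times\mathbb R^n$ be open and connected. Choose a smooth path $q_p=(R_p,\phi_p)$ in $\mathcal O$ with prescribed values of $(q,\dot\phi,\ddot\phi)$ at both ends. It need not satisfy (1). Substitute $\dot\phi=\dot\phi_p+u$ in (3) and apply Lemma 1 with $l=0$; compactness of the path provides a common $s$. For small $\delta$ the solution stays in $\mathcal O$, and it has the same end values as the path.

**Lemma 2.** *Under Assumption 1, any two triples $(q,\dot\phi,\ddot\phi)$ with $q\in\mathcal O$ are joined, over any given time interval, by a motion in $\mathcal O$.*

### C. Adaptive Controller Design at the Torque Level

Integrating the second block of (5) from $0$ to $t$ removes the accelerations. The result is an identity $W(t)a=\gamma(t)$, in which $W$ and $\gamma$ are continuous and available to the controller. Define
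$$\mathcal C(t)=\{\hat a:W(t')\hat a=\gamma(t')\text{ for }0\le t'\le t\}=a+V(t).$$
The subspace $V(t)$ can only shrink with time. For $t>0$, the set $\mathcal C(t)$ is found from the least-squares equations
$$\Big(\int_0^tW^TW\Big)\hat a=\int_0^tW^T\gamma.\tag{15}$$

Call $\hat a$ *admissible* if its inertia matrix $\hat M$ is positive definite for all $\phi$ and it satisfies Assumption 1. Lemma 2 applies to every admissible model. Suppose the true system satisfies Assumption 1. Then almost every point of the nonempty, relatively open convex set $\{\hat a\in\mathcal C(t):\hat M>0\}$ is admissible. Indeed, a determinant of brackets that is nonzero at $a$ is a nonzero analytic function on this set.

For an admissible model, (1) expresses $\omega$ and $\dot\omega$ through $\chi=(t,q,\dot\phi,\ddot\phi)$. Substitution in $Y$ gives an analytic matrix $\hat Y(\chi)$. We shall use the test
$$\hat Y(\chi)V(t_k)=\{0\}\quad\text{for all }\chi.\tag{16}$$
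If it fails, analyticity implies that it fails on a dense set of $\chi$.

A planned motion of the model, with joint part $\phi_r$ and torque $\tau_r$, is executed by
$$\tau=\tau_r-K_p(\phi-\phi_r)-K_d(\dot\phi-\dot\phi_r),\tag{17}$$
with constant gains $K_p,K_d\ge0$. Fix $\eta>0$, reduced if necessary so that $Q$ contains the ball of radius $\eta$ about $\phi(0)$. Starting with $k=0$ and $t_0=0$, the controller proceeds as follows.

*Step 1.* Choose an admissible $\hat a_k\in\mathcal C(t_k)$. If (16) holds, go to Step 3.

*Step 2.* Let $\mathcal O_k$ be the open ball of radius $\eta/(N+1)$ about $q(t_k)$. Choose $\chi^\circ$ violating (16), with time $t^\circ\in(t_k,t_k+T/(N+1))$ and configuration in $\mathcal O_k$. By Lemma 2, plan a motion of $\hat a_k$ in $\mathcal O_k$ from the present state to $\chi^\circ$. Apply (17) until $t^\circ$ or until $q$ reaches $\partial\mathcal O_k$, whichever comes first. Call this time $t_{k+1}$, increase $k$, and return to Step 1.

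*Step 3.* Take a zero reaction trajectory $\phi^*$ of $\hat a_k$ on $[T,\infty)$. By Lemma 2, plan a motion in
$$\mathcal O=\{R:\operatorname{dist}(R,R_d)<\operatorname{dist}(R(0),R_d)+\eta\}\times Q$$
that joins $(R_d,\phi^*)$ at time $T$ with matching velocity and acceleration. Continue it by $(R_d,\phi^*)$, and apply (17) from now on.

During Step 2 the energy $\mathcal E=\frac12\nu^TM\nu$ obeys $\dot{\mathcal E}=\dot\phi^T\tau\le C(1+\mathcal E)$. Hence the solution exists and is bounded up to $t_{k+1}$.

Each pass through Step 2 lowers $\dim V$. If $\hat a_k\notin\mathcal C(t_{k+1})$, then $\hat a_k-a$ lies in $V(t_k)\setminus V(t_{k+1})$. Suppose instead that $\hat a_k\in\mathcal C(t_{k+1})$. Then the measured curve and the plan both solve the equations of $\hat a_k$ under (17) from the same state, so they coincide. In particular $t_{k+1}=t^\circ$, and the left limit of the measured regressor at $t^\circ$ is $\hat Y(\chi^\circ)$. This matrix annihilates $V(t_{k+1})$, whereas it does not annihilate $V(t_k)$.

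Test (16) holds when $V=\{0\}$, so Step 3 is reached with $k\le N$ and $t_k<T$. Until then, $q$ stays within $N\eta/(N+1)<\eta$ of $q(0)$. It therefore stays in the open connected set $\mathcal O$.

At Step 3, we have $a-\hat a_k\in V(t_k)$, and (16) gives $\hat Y(\chi)a=\hat Y(\chi)\hat a_k$ for every $\chi$. The first block says that the model's $\omega$ satisfies the true equation (1), which determines $\omega$ uniquely. The other blocks say that the torques and outputs agree. Thus the model and the plant have the same motions, with the same torques and outputs, even if $\hat a_k\ne a$.

They consequently have the same zero reaction trajectories, and the plant follows the final plan exactly. After $T$ the torque is bounded by (2), periodicity, and the bounds on $\dot\phi^*$ and $\ddot\phi^*$. Conversely, any motion achieving (9) with bounded $\nu$ and $\tau$ supplies a zero reaction trajectory on $[T,\infty)$. Finally, with $\mathcal O=SO(3)\times Q$, Step 3 can join any other motion in $Q$ at time $T$. These facts establish the first theorem.

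**Theorem 1.** *Let Assumption 1 hold, and let $T,\eta>0$.*

*(i) If a zero reaction trajectory exists on $[T,\infty)$, Steps 1–3 achieve (9) with bounded $\nu$ and $\tau$, and*
$$\operatorname{dist}(R(t),R_d)<\operatorname{dist}(R(0),R_d)+\eta\qquad(t\ge0).\tag{18}$$
*If none exists, no controller achieves (9) with bounded $\nu$ and $\tau$, even with known parameters.*

*(ii) If some motion in $Q$ with bounded $\nu$ and $\tau$ satisfies (8), then the controller, using such a motion as its target in Step 3, achieves (8) in $Q$ with bounded $\nu$ and $\tau$.*

*REMARK 2.* Whenever Theorem 2 of [1] applies, its closed-loop motion is of the kind required in (ii), with $Q=\mathbb R^n$. Under Assumption 1, its conclusion is therefore recovered at the torque level. Theorem 1 leaves open whether a target exists and how to construct it. We turn to this next.

### D. Attitude Regulation and End-Effector Tracking With Confined Joints

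*Assumption 2.* There is a $C^2$ path $\phi_d$ on $[0,\infty)$, with bounded first and second derivatives, such that $f(\phi_d)=y_d$. It lies in a compact set $K\subset Q$ of $s$-regular postures.

The path $\phi_d$ is an ordinary inverse kinematics solution. It need not satisfy the momentum equation.

Apply Lemma 1 to (7) on the open set of nonsingular postures, with $h=f$, $q_p=\phi_d$, and the columns of $\Pi$ as the $X_i$. Hypothesis (H1) is $s$-regularity, and (H2) is the identity $JA^+b=\dot y_d$. Given a small $\varepsilon$, choose $\delta$ so that $C\delta^{1/s}=\varepsilon$. We obtain a solution $\phi^*$ of (6) with $f(\phi^*)=y_d$ and
$$|\phi^*(t)-\phi_d(t)|\le\varepsilon,\qquad|\dot\phi^*(t)|\le C'\varepsilon^{1-s}\qquad(t\ge0),\tag{19}$$
where $C'$ does not depend on $\varepsilon$. This curve stays in a compact set of nonsingular postures in $Q$. Since $b$, $\dot b$, $u$ and $\dot u$ are bounded, differentiating (7) bounds $\ddot\phi^*$. Thus $\phi^*$ is a zero reaction trajectory.

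Assumption 2 also implies Assumption 1. For a column $X$ of $\Pi$, with entries $X^i$, the relation $H_{bm}X=0$ gives $\sum_iX^iG_i=(0,X)$. At an $s$-regular posture, the span of the $G_i$ and their brackets therefore contains $(0,v)$ for every $v\in\ker J$. Subtracting $\sum_iv_iG_i$ shows that it contains $(R[H_b^{-1}H_{bm}v]_\times,0)$. Since $A$ has full row rank, $H_{bm}(\ker J)=\mathbb R^3$. The span thus contains all attitude directions and, together with the $G_i$, all directions.

Finally, the controller can carry out this construction. At Step 3 the model has the true output map and the true matrix $H_b^{-1}H_{bm}$. It therefore has the same inverse kinematics solutions, the same $\Pi$ and the same $s$-regular postures as the plant. Combining this with Theorem 1 gives the main result.

**Theorem 2.** *Let Assumption 2 hold, and let $T,\eta>0$. For every angular momentum $p_0$ and all sufficiently small $\varepsilon>0$, there is a zero reaction trajectory satisfying (19). With this target, Steps 1–3 achieve (9) and (18), with bounded $\nu$ and $\tau$, from any initial attitude and any initial joint state with $\phi(0)\in Q$. In particular (8) holds, and after $T$ the joints stay within $\varepsilon$ of $\phi_d$ and uniformly away from singular postures.*

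*REMARK 3.* Theorems 1 and 2 concern the ideal rigid model. The controller generates its own excitation in Step 2. The torque bound is not prescribed and may grow as $T$, $\eta$ or $\varepsilon$ decreases. Unlike the law of [1], the controller uses future values of $x_d$ and corrects the attitude through planning. We claim no robustness to measurement noise.

### E. Required Number of Joints and Joint Speed

Let $p_0\ne0$, and consider the set-point task $y_d\equiv f(\phi_0)$. Then $b=\operatorname{col}(R_d^Tp_0,0)\ne0$. Define $\mathcal S(\varepsilon)$ as the infimum of $\limsup_{t\to\infty}|\dot\phi|$ over all motions that satisfy (8) and eventually stay within $\varepsilon$ of $\phi_0$. The infimum of the empty set is $\infty$.

Along such a motion with bounded $\dot\phi$, equations (1), (4) and (8) give $A(\phi)\dot\phi\to b$. Suppose that a row vector $\lambda(\phi)$ and a scalar $g(\phi)$, both smooth near $\phi_0$, satisfy
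$$\lambda(\phi_0)b=2c>0,\qquad|\lambda A-dg|\le L|\phi-\phi_0|^k.\tag{20}$$
For small $\varepsilon$ we have $\lambda b\ge c$ on the ball, so $\dot g\ge c-L\varepsilon^k|\dot\phi|-o(1)$. Since $g$ is bounded on the ball,
$$L\varepsilon^k\limsup_{t\to\infty}|\dot\phi|\ge c.\tag{21}$$
We use three choices of $\lambda$ and $g$.

*Any $n$.* Take $\lambda=b^T$ and $g=b^TA(\phi_0)\phi$. Then (20) holds with $k=1$.

*The case $n\le m+4$, with $\operatorname{rank}A(\phi_0)=\min(n,m+3)$.* Near $\phi_0$, the kernel of $A$ has constant dimension $0$ or $1$. There is a function $g$ whose differential annihilates $\ker A$ and equals $b^TA(\phi_0)$ at $\phi_0$. In dimension $0$, take $g$ linear. In dimension $1$, straighten the line field by the flow-box theorem and take a linear combination of the transverse coordinates. Set
$$\lambda=b^T+(dg-b^TA)A^+.$$
This is smooth because the rank is constant. Since $dg$ lies in the row space of $A$, we get $\lambda A=dg$, and also $\lambda(\phi_0)=b^T$. Hence (20) holds with $L=0$, and (21) is impossible.

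*The case $n=m+5$, with $\phi_0$ nonsingular.* Regard the rows of $A$ as one-forms $\alpha^j$. Let $v_1,v_2$ be a basis of $\ker A(\phi_0)$, and put $\kappa_j=d\alpha^j(v_1,v_2)$. The last $m$ forms are exact, so $\kappa=\operatorname{col}(\kappa_b,0)$ with $\kappa_b\in\mathbb R^3$.

If $R_d^Tp_0\notin\mathbb R\kappa_b$, there is a row vector $\lambda^0$ with $\lambda^0\kappa=0$ and $\lambda^0b>0$. At $\phi_0$, the two-form $\sum_j\lambda_j^0\,d\alpha^j$ vanishes on the common kernel of the $\alpha^j$. Completing the $\alpha^j$ to a basis shows that it equals $-\sum_j\mu_j\wedge\alpha^j$ for some covectors $\mu_j$. Set
$$\lambda_j(\phi)=\lambda_j^0+\mu_j(\phi-\phi_0).$$
Then $d(\sum_j\lambda_j\alpha^j)=0$ at $\phi_0$. The first-order Taylor polynomial of $\lambda A$ is therefore the differential of a quadratic polynomial $g$, and (20) holds with $k=2$.

These lower bounds, together with the upper bound (19) for $\phi_d\equiv\phi_0$, yield the next theorem.

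**Theorem 3.** *For the set-point task with $p_0\ne0$, there are constants $c_1,c_2>0$ such that the following hold for all small $\varepsilon$.*

*(i) If $n\le m+4$ and $\operatorname{rank}A(\phi_0)=\min(n,m+3)$, then $\mathcal S(\varepsilon)=\infty$.*

*(ii) If $n=m+5$, $\phi_0$ is 3-regular and $R_d^Tp_0\notin\mathbb R\kappa_b$, then $c_1\varepsilon^{-2}\le\mathcal S(\varepsilon)\le c_2\varepsilon^{-2}$.*

*(iii) If $\phi_0$ is 2-regular, then $c_1\varepsilon^{-1}\le\mathcal S(\varepsilon)\le c_2\varepsilon^{-1}$.*

*REMARK 4.* Part (i) applies to every controller, including one that knows the parameters. It does not exclude solutions with large joint excursions or solutions near postures where $A$ loses rank.

## IV. VERIFICATION FOR SPATIAL MANIPULATORS

We now show analytically that the rank conditions hold for typical arms. The task is the end-effector position ($m=3$), or its position and orientation ($m=6$). Orientation is represented by the axial vector of $\frac12(R_e-R_e^T)$, where $R_e$ is the end-effector rotation matrix. This vector is a local coordinate near $R_e=E$.

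An arm is specified by its data at $\phi=0$: the unit direction of each joint axis and a point on it, the end-effector frame, and the mass, center of mass and inertia tensor of each body, including the base. Allow arbitrary symmetric tensors and arbitrary masses with positive sum. These data form a connected analytic manifold $\mathcal G$, in which the physical arms form an open set. "Almost every arm" refers to volume on this set. The functions $H_b$, $H_{bm}$ and $f$ are analytic on $\mathcal G\times\mathbb R^n$, since the only denominator in their formulas is the total mass.

The matrix
$$\det(AA^T)\,\Pi=\det(AA^T)E-A^T\operatorname{adj}(AA^T)A$$
is analytic everywhere. List its columns and their brackets of length at most $s$ in one matrix. Multiply the sum of the squared minors of order $n-m$ by $\det(AA^T)$. The result is an analytic function on $\mathcal G\times\mathbb R^n$ that is nonzero exactly at the $s$-regular postures.

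A nonzero analytic function on a connected manifold vanishes only on a closed null set. By Fubini's theorem, one example in $\mathcal G$ therefore proves $s$-regularity at almost every posture of almost every arm. The same reasoning applies to the rank of $A$. It also applies to Assumption 1, using the fields $\det(H_b)G_i$.

For the example, let $r\in\{0,2,3\}$ and $n\ge m+3+r$. Choose the following data at $\phi=0$.

- Joints 1–3 move the end-effector point $o$ in three independent directions. All later axes pass through $o$.
- The axes of joints 4–6 are mutually orthogonal, and so are those of joints $7,\dots,6+r$.
- If $m=6$, the last three axes are mutually orthogonal, and $R_e=E$ when $R=R_d$.
- The base has unit mass and all links have zero mass. The base and links $6,\dots,6+r$ have inertia tensor $E$. The other links have zero inertia.

On the level set of $f$ near $\phi=0$, joints 1–3 are fixed. If $m=6$, the last three angles are functions of the others and do not affect the momentum. Any further joint after joint $6+r$ contributes a coordinate direction of the level set that lies in $\ker A$. It remains to examine joints $4,\dots,6+r$.

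Replace $\phi_4,\phi_5,\phi_6$ by the orientation $P\in SO(3)$ of link 6 relative to the base, and write $\dot P=P[\Omega]_\times$. Put $\theta_j=\phi_{6+j}$, and let $z_j$ be the axis of joint $6+j$ in the frame of link 6. Adding the angular momenta of the $r+1$ links with inertia gives
$$H_{bm}\dot\phi=(r+1)\,P\Big(\Omega+\sum_{j=1}^r\beta_jz_j\dot\theta_j\Big),\qquad\beta_j=1-\frac j{r+1}\in(0,1).\tag{22}$$
Since $J$ has full row rank and $\Omega$ is free on the level set, $A$ has full row rank.

For $r=0$ this covers $n=m+3$ and $n=m+4$. Locking joints of the arm with $n=m+3$ deletes columns of an invertible matrix, which gives $\operatorname{rank}A=n$ for every smaller $n$.

Now identify a vector $v\in\mathbb R^3$ with the field $P\mapsto P[v]_\times$. The bracket of two such fields corresponds to the cross product. By (22), the remaining part of $\ker A$ is spanned by
$$D_j=\partial/\partial\theta_j-\beta_jz_j,\qquad j=1,\dots,r.$$
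We have $\partial z_j/\partial\theta_i=z_i\times z_j$ for $i<j$, and this derivative is zero otherwise. Therefore
$$[D_i,D_j]=-\beta_j(1-\beta_i)\,z_i\times z_j\qquad(i<j).\tag{23}$$
For $r=3$ these three brackets span $\mathbb R^3$, so the posture is 2-regular. For $r=2$, put $z=z_1\times z_2$, which is a nonzero multiple of $[D_1,D_2]$. Then
$$[D_1,z]=(1-\beta_1)\,z_1\times z=-(1-\beta_1)z_2,\qquad[D_2,z]=-\beta_2\,z_2\times z=-\beta_2z_1.\tag{24}$$
Together with $z$ these span $\mathbb R^3$, so the posture is 3-regular.

For Assumption 1, let $n\ge2$. Keep the links massless, take the first two axes orthogonal, and give inertia $E$ to the base and links 1 and 2 only. Then $H_b=3E$, and $G_1,G_2$ are the fields $D_1,D_2$ for $r=2$, with the base in place of link 6. The other $G_i$ are coordinate fields. Equations (23) and (24) verify Assumption 1. With Theorem 3, we arrive at the last result.

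**Theorem 4.** *Consider the position task or the pose task. Almost every arm with $n\ge2$ satisfies Assumption 1. For almost every arm there is an open dense set of postures, of full measure, on which $\operatorname{rank}A=\min(n,m+3)$. These postures can be taken 3-regular if $n\ge m+5$ and 2-regular if $n\ge m+6$. At each of them, as $\varepsilon\to0$,*
$$\mathcal S(\varepsilon)=\begin{cases}\infty,&n\le m+4,\quad p_0\ne0,\\ \Theta(\varepsilon^{-2}),&n=m+5,\quad R_d^Tp_0\notin\mathbb R\kappa_b,\\ \Theta(\varepsilon^{-1}),&n\ge m+6,\quad p_0\ne0.\end{cases}$$

*REMARK 5.* Theorem 4 does not say that a given long path avoids the exceptional postures, so Assumption 2 must be checked along it. Large regular regions do exist. For $m=3$ and $n=8$, the computation above is valid wherever joints 1–3 and joints 4–6 are away from their own kinematic singularities. By continuity, any compact set of such postures is 3-regular for all physical arms close enough to the example.

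## V. CONCLUSION

For an ideal revolute FFSM with a reference known in advance, we have replaced the closed-loop nonsingularity hypotheses of [1] by a rank condition along an inverse kinematics solution. Under this condition, cycles in the reaction null-space carry any angular momentum indefinitely. A torque-level adaptive controller then achieves exact attitude regulation and tracking from a prescribed time on, within the joint limits. For generic arms and postures, arbitrarily tight confinement under nonzero momentum is possible exactly when there are at least eight joints for a position task, or eleven for a pose task. Measurement noise, actuator limits and paths through exceptional postures are left for future work.
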